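# Minimax Regret Bounds for Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much regret is unavoidable in finite horizon factored MDPs with known structure. Suppose that there are $n$ state variables with $W$ values each, and that every variable depends on $m\ge2$ state variables and on one of $\ell$ action components with $A$ values. For horizons $H\gtrsim\log n$, we show that the minimax regret over $K$ episodes is
$$\widetilde\Theta\Big(H\sqrt{nW^mA\cdot\min\{W,n,\ell H\}\cdot K}\Big)$$
once $K$ is large enough. When $W\le\min\{n,\ell H\}$, as for binary variables, the rate holds for every $K$ after capping at $HK$. The best earlier upper bound has $n$ in place of the minimum, and earlier episodic lower bounds are of order $H\sqrt{W^mAK}$. The proof rests on two ideas. We ask for concentration only along likely trajectories, which avoids a union bound over the exponentially large state space. We then embed a moment-matching problem in a bounded-degree network to show that the remaining factor is necessary.

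## 1 Introduction

A reinforcement learning agent that acts in an unknown Markov decision process (MDP) must give up some reward in order to learn the dynamics. For unstructured MDPs this cost is well understood. Over many episodes the optimal regret is of order $H\sqrt{|\mathcal S||\mathcal A|K}$ (Azar et al., 2017), and recent work has turned to the logarithmic factors (Zamir et al., 2026). Such guarantees say little when the state is a vector of $n$ variables, because $|\mathcal S|$ is then exponential in $n$.

Factored MDPs are the standard model for this situation (Kearns and Koller, 1999; Boutilier et al., 2000). The next value of each variable is drawn from one row of a small table, and a few parent variables select the row. With the parameters of the abstract, the tables have at most $Z=nW^mA$ rows in total. By analogy with the unstructured case one would hope for regret $H\sqrt{ZK}$.

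Osband and Van Roy (2014) proved the first regret bounds, of order $H^{3/2}\sqrt{nWZK}$. Tian et al. (2020) and Chen et al. (2021) introduced variance-dependent bonuses. The sharper of their results, due to Chen et al., has leading term $H\sqrt{ZK\ln(|\mathcal S||\mathcal A|)}$. This resembles the hoped-for rate, but $\ln|\mathcal S|=n\ln W$, so it is really of order $H\sqrt{nZK}$. The lower bounds in those two papers are of order $H\sqrt{Z K/n}$, which leaves a gap of $n$. Non-episodic factored MDPs are treated by Xu and Tewari (2020), Talebi et al. (2021) and Rosenberg and Mansour (2021). The last of these proves a lower bound that grows as $\sqrt{Z/\log n}$, without a horizon factor. Maran et al. (2026) study a particular factorization with exogenous dynamics.

We close the episodic gap. The minimax regret is $H\sqrt{ZdK}$ up to logarithmic factors, where
$$d=\min\{W,\ n,\ \ell H\}.$$
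Throughout, logarithmic factors are polynomials in $\ln(ZHK/\delta)$ and never contain $\ln|\mathcal S|$. For binary variables our upper bound gains a factor $\sqrt n$ and attains $H\sqrt{ZK}$. For large alphabets and long horizons, our lower bound shows that $H\sqrt{ZK}$ cannot be attained. Two arguments lead to these results.

- We give up optimism at every state. Our bonus has no union bound over states, so the value estimates may be too low in many places. A convex potential shows that such failures matter only through the probability of reaching them under the true dynamics.
- We let the agent use other state variables to bet on the outcome of a row. The value of the row then becomes an $\ell_1$ norm in about $d$ dimensions, and comparing such norms is almost as hard as learning the rows.

The results have limits. The structure is known, the problem is episodic, and the algorithm is no faster than exact planning. The lower bound is for the worst structure with the given parameters. When $W$ is much larger than $d$, the bounds are shown to match only for $K\ge ZW^2/d$.

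## 2 Problem formulation

**Factored MDPs.** The state space is a finite product $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$, and the action space $\mathcal A$ is finite. There is a finite set $\mathcal Z$ of *rows*, and there are maps $z_i:\mathcal S\times\mathcal A\to\mathcal Z$. Row $z$ carries a distribution $p_z$ on $S_z$ outcomes, and
$$P(y\mid x,a)=\prod_{i=1}^np_{z_i(x,a)}(y_i).$$
In the usual definition, $z_i(x,a)$ consists of the index $i$ and the values of the parents of variable $i$. Our upper bound also allows different variables to share rows. We write $\Gamma=\sum_zS_z$ for the number of table entries.

**Assumption 1 (Known structure).** The learner knows the maps $z_i$ and the reward function $R(x,a,y)\in[0,1]$. The distributions $p_z$ are unknown.

The learner plays $K$ episodes of $H$ steps, and $T=KH$. Episode $k$ starts at $x_{k,1}$. Unless we say otherwise, the initial states form an arbitrary sequence fixed in advance. By conditioning, this covers independent random initial states.

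Let $V_h^\pi(x)$ be the expected reward of policy $\pi$ over steps $h,\dots,H$ from state $x$. Let $\pi^*$ be an optimal policy, with value functions $V_h^*$ and $Q_h^*$. If the learner follows $\pi_k$ in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(x_{k,1})-V_1^{\pi_k}(x_{k,1})\big).$$
For a distribution $p$ and a function $f$, we write $pf$ for the mean and $\sigma_p(f)$ for the standard deviation.

**Effective dimension.** We measure how far the agent can steer the state by the coverability coefficient (Xie et al., 2023),
$$C=\max_{x_1,h}\sum_{x,a}\max_\pi\ \mathbb P^\pi(x_h=x,a_h=a\mid x_1).$$
It satisfies
$$1\le C\le\min\{|\mathcal S||\mathcal A|,\ |\mathcal A|^H\}.\tag{1}$$
The bound $|\mathcal A|^H$ holds because no policy makes a trajectory more than $|\mathcal A|^H$ times as likely as the uniformly random policy does (cf. Kearns et al., 1999). Define
$$d_z=\min\{S_z,\ 1+\ln C\},\qquad D=\sum_{z}d_z.$$

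**The bounded-degree class.** For $W,A\ge2$ and $1\le\ell\le n$, let $\mathfrak M(n,W,m,A,\ell,H)$ be the following class. There are $n$ state variables with at most $W$ values each, and $\mathcal A=\{0,\dots,A-1\}^\ell$. Each variable has as parents at most $m$ state variables and at most one action component. The case $\ell=1$ is an ordinary action set, and $\ell=n$ is a fully factored one. For this class we keep the notation $Z=nW^mA$ and $d=\min\{W,n,\ell H\}$.

## 3 Coordinate-wise optimistic value iteration

Our algorithm, `COVI`, treats a transition as $n$ successive draws. It averages out one variable at a time and adds a bonus at each draw. Let $N_k(z)$ be the number of draws from row $z$ before episode $k$, and let $\hat p_{k,z}$ be their empirical distribution. Set
$$L=\ln(9\Gamma n^2T^2/\delta).$$
The parameters $\lambda_z$ equal $L$ unless we say otherwise.

> **Algorithm 1: `COVI`**
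>
> For $k=1,\dots,K$:
> 1. Compute $Q_1,\dots,Q_H$ by Algorithm 2.
> 2. Follow $\pi_k(x,h)\in\arg\max_aQ_h(x,a)$ for one episode.
> 3. Update the counts and the empirical distributions.

> **Algorithm 2: `Q-values`**
>
> Set $V_{H+1}=0$. For $h=H,\dots,1$:
> 1. Set $U(h,x,a,y_{1:n})=R(x,a,y)+V_{h+1}(y)$ for all $x,a,y$.
> 2. For $i=n,\dots,1$ and all $x,a,y_{1:i-1}$, let $z=z_i(x,a)$, $N=N_k(z)$, $\hat p=\hat p_{k,z}$ and $f=U(h,x,a,y_{1:i-1},\cdot)$. Set
> $$U(h,x,a,y_{1:i-1})=\min\Big\{H-h+1,\ \ \hat pf+2\sigma_{\hat p}(f)\sqrt{\frac{\lambda_z}N}+\frac{33HS_zL}N\Big\},$$
> with value $H-h+1$ if $N=0$.
> 3. Set $Q_h(x,a)=U(h,x,a)$ and $V_h(x)=\max_aQ_h(x,a)$.

Splitting the variance one variable at a time is due to Chen et al. (2021). The main difference here is the size of the bonus. A single row is applied to exponentially many functions $f$, one for each configuration of the other variables. A union bound over all of them would take $\lambda_z$ of order $\ln|\mathcal S|$. We take $\lambda_z=L$ and accept that some confidence bounds fail. The algorithm does not need to know $C$.

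## 4 Main results

Let $\mathbb V_k\le H^2/4$ be the variance of the total reward of $\pi_k$ started from $x_{k,1}$.

**Theorem 1 (Regret bound for `COVI`).** Let $\delta\in(0,1)$. Under Assumption 1, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le84L\sqrt{D\textstyle\sum_k\mathbb V_k}+6000H\Gamma L^2\le42HL\sqrt{DK}+6000H\Gamma L^2.$$
If the initial states are chosen adaptively, the same bounds hold when $C$ is replaced by $|\mathcal S||\mathcal A|$ in the definition of $d_z$ and the algorithm uses $\lambda_z=d_zL$.

Each row is charged the smaller of its number of outcomes and $1+\ln C$. The second term is linear in $H$ and in the size of the model, with no further polynomial factor in $n$. For $n=1$ we recover the tabular bound $\widetilde O(H\sqrt{|\mathcal S||\mathcal A|K}+H|\mathcal S|^2|\mathcal A|)$.

**Theorem 2 (Lower bound).** There is a universal constant $c>0$ with the following property. Let $n\ge32$, $2\le m\le n/2$, $H\ge12\log_2n$ and $K\ge1$. For every learner there is an MDP in $\mathfrak M(n,W,m,A,\ell,H)$ on which
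$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{c}{\ln(2W)\sqrt{\ln(2A)}}\ H\min\big\{K,\sqrt{ZdK}\big\}.$$
This MDP has a fixed initial state, and its reward is the value of one binary state variable.

**Corollary 3 (Minimax regret).** Under the conditions of Theorem 2, the minimax expected regret over $\mathfrak M(n,W,m,A,\ell,H)$ is $\widetilde\Theta(H\sqrt{ZdK})$ for $K\ge ZW^2/d$. If $W\le\min\{n,\ell H\}$, it is $\widetilde\Theta(H\min\{K,\sqrt{ZWK}\})$ for every $K$.

The three entries of $d$ are three limits on how finely the agent can exploit a row. The row has only $W$ outcomes. The state can store only about $n$ choices, and one episode lets the agent make only about $\ell H$ of them.

### Computational efficiency

If every variable has at least two values, Algorithm 2 takes $O(H|\mathcal S|^2|\mathcal A|)$ operations, the same order as value iteration on the flattened MDP. This is exponential in $n$. Exact planning in succinctly represented MDPs is hard even when the model is known (Mundhenk et al., 2000), and our results concern only the statistical cost.

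### Unknown rewards

Suppose that the reward is the average of $J$ independent, observed terms in $[0,1]$ whose means are given by unknown tables. Round each term randomly to a bit with the same mean, and store the bits in $J$ additional state variables. The reward is now a known function of the next state, so Theorem 1 applies. Each reward row has two outcomes. If $J\le n$ and the reward tables obey the same bounds on their parents, the rates in Corollary 3 are unchanged.

## 5 Proof sketch

This section describes the two arguments. Complete proofs are in the appendices.

### 5.1 Sketch proof of Theorem 1

Divide all values by $H$. Consider one draw, from a row $p$ with $N$ samples. Let $f$ and $f^*$ be the estimated and optimal values as functions of the outcome, and let $g=f-f^*$. As in Azar et al. (2017), we write
$$(\hat p-p)f=(\hat p-p)f^*+(\hat p-p)g.$$

**Step 1: the correction term.** The effect of $g$ on the backup differs from $pg$ by at most $\sigma_p(g)^2/6+O(S_zL/N)$. Controlling this term through its variance follows Zhang et al. (2021). Here $g$ has no fixed sign, since optimism can fail. We pass the error through $\Phi(t)=t+t^2/4$, whose convexity pays for the variance whatever the sign.

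**Step 2: optimism at the initial state.** For each fixed $f^*$, Bernstein's inequality fails with probability about $e^{-L}$. The policy $\pi^*$ does not depend on the data, so it rarely meets a failure. Step 1, applied along $\pi^*$, shows that $V_1(x_{k,1})$ is almost an upper bound on $V_1^*(x_{k,1})$.

**Step 3: the estimation error.** The policy $\pi_k$ depends on the data and may steer toward configurations in which $(\hat p-p)f^*$ is large. Steering raises the chance of meeting a failure by a factor of at most $C$. Deviations at level $L+\ln C$ are therefore still rare, and deviations at level $S_zL$ do not occur. This gives the factor $d_z$.

**Step 4: summation.** The law of total variance (Azar et al., 2013, 2017), applied to all $nH$ draws of an episode, bounds the sum of the variances by a constant. The Cauchy–Schwarz inequality then gives $\sqrt{DK}$.

### 5.2 Sketch proof of Theorem 2

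**Step 1: a betting game.** Each episode draws one of about $nW^m$ contexts. The agent writes down guesses for $b\approx d$ coins and chooses one of $A$ arms. The row for that context and arm picks a random coin and tosses it. A correct guess earns reward of order $H$. A network of $n$ variables runs the game. Rosenberg and Mansour (2021) also use a network to select and read out one of many bandit problems. The guesses are the new element.

**Step 2: hiding the best arm.** The value of an arm is determined by the $\ell_1$ norm of its $b$ biases. We draw the biases of ordinary arms and of one planted arm from two priors with matching moments but different mean absolute values. This device comes from nonsmooth functional estimation (Lepski et al., 1999; Cai and Low, 2011). With biases of size $\varepsilon$, recognizing the planted arm takes about $b/\varepsilon^2$ samples of it, where a Bernoulli arm would take $1/\varepsilon^2$.

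## 6 Conclusion

We have determined the minimax regret of bounded-degree episodic factored MDPs up to logarithmic factors. Each row of the model costs as much as $\min\{W,n,\ell H\}$ state-action pairs of a tabular MDP. The factor $\ln|\mathcal S|$ in earlier bounds can thus be removed for small alphabets, and it is essentially necessary when $W$ and $\ell H$ are at least $n$.

We have not determined the regret for small $K$ when $W\gg d$. For adaptively chosen initial states, our upper bound has $\min\{W,n\}$ in place of $d$, which leaves a gap when $\ell H$ is the smallest of the three parameters. Sharp rates for each individual structure, and for unknown structure, are further questions.

# Appendices

In Appendices A–C, all rewards and values are divided by $H$, so that values lie in $[0,1]$.

## A Table of notation

| Symbol | Meaning |
|---|---|
| $\nu$, $z(\nu)$ | A partially drawn transition, and the row of its next draw |
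| $U$, $U^*$, $U^\pi$ | Estimated, optimal and policy values of nodes |
| $r_k$, $v_k$ | Regret of episode $k$ divided by $H$, and $\mathbb V_k/H^2$ |
| $\mathcal N_k$, $\mathcal N_k'$ | Atypical nodes at levels $\lambda_z$ and $d_zL$ |
| $\zeta_k$, $\zeta_k'$ | Probabilities that $\pi^*$ meets $\mathcal N_k$ and that $\pi_k$ meets $\mathcal N_k'$ |
| $\chi_k$ | Probability that some count more than doubles in episode $k$ |
| $\bar u_k$, $\bar w_k$ | Weighted expected growth of the counts |
| $\mathbb E_k$ | Expectation given the earlier episodes and $x_{k,1}$ |

## B Notation

### B.1 Nodes

A *node* is a tuple $\nu=(h,x,a,y_{1:i})$ with $0\le i\le n$. It is *open* if $i<n$ and *complete* if $i=n$. For an open node, let $z(\nu)=z_{i+1}(x,a)$, and write $\nu y$ for the node obtained by appending the outcome $y$. An episode passes through $nH$ open nodes $\nu_1,\dots,\nu_{nH}$.

For a policy $\pi$, define $U^\pi(\nu)=R(x,a,y)+V^\pi_{h+1}(y)$ at complete nodes and $U^\pi(\nu)=\sum_yp_{z(\nu)}(y)U^\pi(\nu y)$ at open nodes. Put $U^*=U^{\pi^*}$, so that $U^*(h,x,a)=Q_h^*(x,a)$. The functions $f_\nu^*(y)=U^*(\nu y)$ do not depend on the data.

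In both cases of Theorem 1,
$$L\le\lambda_z\le d_zL\le S_zL.\tag{2}$$

### B.2 Atypical nodes and counts

An open node $\nu$ with row $z$ is *atypical at level $s$* in episode $k$ if $N=N_k(z)\ge1$ and
$$|(\hat p_{k,z}-p_z)f^*_\nu|>2\sigma_{p_z}(f_\nu^*)\sqrt{s/N}+s/N.\tag{3}$$
Let $\mathcal N_k$ and $\mathcal N_k'$ be the sets of nodes that are atypical at levels $\lambda_{z(\nu)}$ and $d_{z(\nu)}L$, respectively. Holding these sets fixed, let $\zeta_k$ be the probability that a trajectory of $\pi^*$ from $x_{k,1}$ meets $\mathcal N_k$. Let $\zeta_k'$ be the probability that a trajectory of $\pi_k$ meets $\mathcal N_k'$.

Let $\eta_k(z)=\min\{1,N_{k+1}(z)/N_k(z)-1\}$ if $N_k(z)\ge1$, and $\eta_k(z)=0$ otherwise. Let $I_k$ be the indicator that $N_{k+1}(z)>2N_k(z)$ for some $z$. Define
$$\bar u_k=L\,\mathbb E_k\sum_zd_z\eta_k(z),\qquad\bar w_k=L\,\mathbb E_k\sum_zS_z\eta_k(z),\qquad\chi_k=\mathbb E_kI_k.$$

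### B.3 High probability events

**Lemma 1.** Let $p,q$ be distributions with $\|\sqrt q-\sqrt p\|_2^2\le w$, and let $f$ take values in an interval of length $s$. Then
$$|(q-p)f|\le2\sqrt w\,\sigma_p(f)+sw,\qquad|\sigma_q(f)-\sigma_p(f)|\le s\sqrt w.$$

*Proof.* Let $e=\sqrt q-\sqrt p$ and $\bar f=f-pf$, so that $|\bar f|\le s$. We have $(q-p)f=\sum_y(2\sqrt{p(y)}e(y)+e(y)^2)\bar f(y)$, and Cauchy–Schwarz gives the first claim. Also $\sigma_q(f)\le\|\sqrt q\,\bar f\|_2\le\sigma_p(f)+s\sqrt w$. Exchanging $p$ and $q$ completes the second claim. ∎

Let $\mathcal E$ be the event that the following hold:

1. $\|\sqrt{\hat p_{k,z}}-\sqrt{p_z}\|_2^2\le S_zL/N_k(z)$ whenever $N_k(z)\ge1$.
2. $\sum_k\zeta_k\le1$ and $\sum_k\zeta_k'\le1$.
3. $\sum_k\bar u_k\le6DL^2$, $\ \sum_k\bar w_k\le6\Gamma L^2$ and $\sum_k\chi_k\le6|\mathcal Z|L$.

**Lemma 2.** The event $\mathcal E$ has probability at least $1-\delta$.

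*Proof.* Draw in advance an i.i.d. sequence from each $p_z$, and let the $j$th use of row $z$ read its $j$th entry. No row is used more than $nT$ times.

*Part 1.* Fix $z$, an outcome $y$ and $N\le nT$. Let $\hat p(y)$ be the frequency of $y$ among the first $N$ entries. By Chernoff's bound, the Bernoulli divergence $\mathrm{kl}(\hat p(y),p_z(y))$ exceeds $L/N$ with probability at most $2e^{-L}$. Since $\mathrm{kl}(s,t)\ge(\sqrt s-\sqrt t)^2$, part 1 fails with probability at most $2\Gamma nTe^{-L}$.

*Part 2.* Let $\mathcal M(s)$ be the set of open nodes for which (3) holds for the empirical distribution of the first $N$ entries, for some $N\le nT$. Bernstein's inequality gives
$$\mathbb P(\nu\in\mathcal M(s))\le2nTe^{-s}\quad\text{for each fixed }\nu.$$
Under part 1, Lemma 1 shows that rows with $d_z=S_z$ contribute no node to $\mathcal N_k'$. All other rows have $d_zL\ge L+\ln C$. Hence $\mathcal N_k'\subseteq\mathcal M(L+\ln C)$.

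Let $\omega_k(\nu)$ be the largest probability with which any policy started at $x_{k,1}$ visits the open node $\nu$. These weights are deterministic. The probability of visiting $(h,x,a,y_{1:i})$ is $\mathbb P^\pi(x_h=x,a_h=a)P(y_{1:i}\mid x,a)$, so $\sum_\nu\omega_k(\nu)\le nHC$. Under part 1,
$$\sum_k\zeta_k'\le\sum_k\sum_\nu\omega_k(\nu)\,\mathbb I\{\nu\in\mathcal M(L+\ln C)\}.\tag{4}$$
The right side has mean at most $2(nT)^2e^{-L}$. By Markov's inequality, this also bounds the probability that it exceeds 1.

For $\zeta_k$, use $\mathcal N_k\subseteq\mathcal M(L)$ and take as weights the visit probabilities of $\pi^*$. These are deterministic and sum to $nH$, so the failure probability is again at most $2(nT)^2e^{-L}$.

For adaptive initial states, define $\omega_k$ by maximizing over the initial state as well. These weights are deterministic and sum to at most $nH|\mathcal S||\mathcal A|$. In this case $\mathcal N_k=\mathcal N_k'$, so the right side of (4), with $C=|\mathcal S||\mathcal A|$, bounds both sums.

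*Part 3.* Let $Y_k\in[0,B]$ be determined by the end of episode $k$. By convexity,
$$\mathbb E_ke^{-Y_k/B}\le1-(1-e^{-1})\mathbb E_kY_k/B\le e^{-\mathbb E_kY_k/(2B)}.$$
Markov's inequality for the resulting supermartingale gives
$$\sum_k\mathbb E_kY_k\le2\sum_kY_k+2BL\tag{5}$$
with probability at least $1-e^{-L}$.

Since $\min\{1,t\}\le\log_2(1+t)$ for $t\ge0$, telescoping gives $\sum_k\eta_k(z)\le\log_2(nT)\le2L$. If $N_{k+1}(z)>2N_k(z)$, then $N_k(z)+1$ at least doubles, so $\sum_kI_k\le|\mathcal Z|\log_2(nT+1)\le2|\mathcal Z|L$. Part 3 follows from (5) with $B=DL$, $B=\Gamma L$ and $B=1$.

The total failure probability is at most $(2\Gamma nT+4(nT)^2+3)e^{-L}\le\delta$. ∎

## C Proof of the upper bound

In Lemmas 4–7 we fix an episode $k$ whose empirical distributions satisfy part 1 of $\mathcal E$. The symbols $U,Q,V$ refer to the values computed in this episode. At an open node $\nu$ with row $z$ and $N=N_k(z)\ge1$, we abbreviate
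$$p=p_z,\quad\hat p=\hat p_{k,z},\quad f(y)=U(\nu y),\quad f^*=f_\nu^*,\quad g=f-f^*,\quad u=\frac{d_zL}N,\quad w=\frac{S_zL}N.$$
By (2), $\lambda_z/N\le u\le w$. Let
$$\mathcal Bf=\hat pf+2\sigma_{\hat p}(f)\sqrt{\lambda_z/N}.$$
Then $U(\nu)$ is the smaller of $\mathcal Bf+33w$ and the cap $(H-h+1)/H$. The cap is at least $U^*(\nu)$.

We use the function $\Phi(t)=t+t^2/4$ on $[-1,1]$. Its slope lies in $[1/2,3/2]$, and $t\le\Phi(t)\le5/4$.

**Lemma 3.** Let $p$ be a distribution, $g$ a function with values in $[-1,1]$, $t\in[-1,1]$ and $c\ge0$. If $t\le pg+\sigma_p(g)^2/6+c$, then $\Phi(t)\le p\,\Phi(g)+3c/2$.

*Proof.* The slope bounds give
$$\Phi(t)\le\Phi(pg)+\tfrac32(t-pg)_+\le\Phi(pg)+\tfrac14\sigma_p(g)^2+\tfrac32c.$$
Since $\Phi$ is quadratic, $p\,\Phi(g)=\Phi(pg)+\sigma_p(g)^2/4$. ∎

**Lemma 4.** At every open node with $N\ge1$,
$$|\mathcal Bf-\mathcal Bf^*-pg|\le\sigma_p(g)^2/6+30w.$$

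*Proof.* The standard deviation is a seminorm, so the left side is at most $|(\hat p-p)g|+2\sqrt w\,\sigma_{\hat p}(g)$. By Lemma 1 with $s=2$, this is at most $4\sqrt w\,\sigma_p(g)+6w$. Finally, $4\sqrt w\,\sigma_p(g)\le\sigma_p(g)^2/6+24w$. ∎

The next lemma takes the place of optimism.

**Lemma 5.** $V_1^*(x_{k,1})-V_1(x_{k,1})\le5\zeta_k/4$.

*Proof.* Let $\Psi(\nu)=\max\{0,\Phi(U^*(\nu)-U(\nu))\}$. We claim that at every open node $\nu\notin\mathcal N_k$,
$$\Psi(\nu)\le\sum_yp_{z(\nu)}(y)\Psi(\nu y).\tag{6}$$
If $U(\nu)$ equals its cap, then $\Psi(\nu)=0$ and the claim holds. Otherwise $N\ge1$ and $U(\nu)=\mathcal Bf+33w$. Since $\nu\notin\mathcal N_k$, Lemma 1 gives
$$U^*(\nu)=pf^*\le\hat pf^*+2\big(\sigma_{\hat p}(f^*)+\sqrt w\big)\sqrt{\lambda_z/N}+\lambda_z/N\le\mathcal Bf^*+3w.$$
By Lemma 4,
$$U^*(\nu)-U(\nu)\le\mathcal Bf^*-\mathcal Bf-30w\le p(-g)+\sigma_p(g)^2/6.$$
Lemma 3, applied to $-g$ with $c=0$, now gives (6) after taking positive parts.

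At a complete node $(h,x,a,y)$, the difference $U^*-U$ equals $V_{h+1}^*(y)-V_{h+1}(y)$. This is zero if $h=H$. Moreover, for every step $h$ and state $x$, with $a^*=\pi^*(x,h)$,
$$V_h^*(x)-V_h(x)\le Q_h^*(x,a^*)-Q_h(x,a^*).\tag{7}$$
So along a trajectory of $\pi^*$, the process $\Psi(\nu_t)$ is a submartingale until it meets $\mathcal N_k$, with terminal value $\Psi(\nu_{nH+1}):=0$. It never exceeds $5/4$, and optional stopping gives $\Psi(\nu_1)\le5\zeta_k/4$. The lemma follows from (7) at $h=1$ and $t\le\Phi(t)$. ∎

We now follow the trajectory of $\pi=\pi_k$. Let $\sigma_t=\sigma_{p_{z(\nu_t)}}(f^*_{\nu_t})$.

**Lemma 6.** $\mathbb E_k\sum_{t=1}^{nH}\sigma_t^2\le2v_k+4r_k$.

*Proof.* Let $G$ be the total reward of the episode, let $\Delta_h=V_h^*(x_h)-Q_h^*(x_h,a_h)\ge0$, and let $\Delta=\sum_h\Delta_h$.

The changes of $U^*$ at the $nH$ draws are martingale differences with conditional variances $\sigma_t^2$. Within step $h$ they add up to $R(x_h,a_h,x_{h+1})+V^*_{h+1}(x_{h+1})-Q_h^*(x_h,a_h)$. Over the episode they therefore add up to $G+\Delta-V_1^*(x_1)$. Hence
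$$\mathbb E_k\sum_t\sigma_t^2=\mathrm{Var}(G+\Delta)\le2v_k+2\,\mathbb E_k\Delta^2.$$
Given $x_h$, the mean of $\sum_{j\ge h}\Delta_j$ is $V_h^*(x_h)-V_h^\pi(x_h)\le1$. It follows that
$$\mathbb E_k\Delta^2\le2\,\mathbb E_k\sum_h\Delta_h\sum_{j\ge h}\Delta_j\le2\,\mathbb E_k\Delta=2r_k.\qquad∎$$

**Lemma 7.** $r_k\le34\sqrt{\bar u_kv_k}+972\bar w_k+8(\zeta_k+\zeta_k'+\chi_k)$.

*Proof.* Let $\tau$ be the first $t$ such that either $\nu_t\in\mathcal N_k'$, or the row $z=z(\nu_t)$ has already been used $N_k(z)$ times in this episode. The second condition includes the case $N_k(z)=0$. Set $\tau=nH+1$ if there is no such $t$.

The probability that $\tau\le nH$ is at most $\zeta_k'+\chi_k$. Before $\tau$, row $z$ is used at most $N_k(z)\eta_k(z)$ times. Writing $u_t,w_t$ for the values of $u,w$ at $\nu_t$, we get
$$\mathbb E_k\sum_{t<\tau}u_t\le\bar u_k,\qquad\mathbb E_k\sum_{t<\tau}w_t\le\bar w_k.\tag{8}$$

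Define a potential on nodes and on states by
$$\Theta=\Phi(U-U^*)+\tfrac12(U^*-U^\pi),\qquad\Theta_h=\Phi(V_h-V_h^*)+\tfrac12(V_h^*-V_h^\pi).$$
Both are at most 2. At a complete node, $\Theta(h,x,a,y)=\Theta_{h+1}(y)$, and $\Theta_{H+1}=0$.

*Choosing an action.* The action $a_h$ is greedy for $Q_h$. In passing from the state $x_h$ to the node $(h,x_h,a_h)$, the argument of $\Phi$ therefore rises by $\Delta_h$, while the second term falls by $\Delta_h/2$. Since $\Phi'\ge1/2$,
$$\Theta_h(x_h)\le\Theta(h,x_h,a_h).$$

*Drawing a variable.* Let $\nu=\nu_t$ with $t<\tau$. Since $\nu\notin\mathcal N_k'$, Lemma 1 gives
$$\mathcal Bf^*-pf^*\le2\sigma_t\sqrt u+u+2(\sigma_t+\sqrt w)\sqrt u\le4\sigma_t\sqrt u+3w.$$
Together with Lemma 4, this yields
$$U(\nu)-U^*(\nu)\le\mathcal Bf+33w-pf^*\le pg+\sigma_p(g)^2/6+4\sigma_t\sqrt u+66w.$$
The term $U^*-U^\pi$ at $\nu$ is the mean of its values at the nodes $\nu y$. Lemma 3 therefore gives
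$$\Theta(\nu)\le\sum_yp(y)\Theta(\nu y)+6\sigma_t\sqrt u+99w.$$

*Summing over the episode.* Optional stopping at $\tau$, followed by Cauchy–Schwarz, (8) and Lemma 6, gives
$$\Theta_1(x_{k,1})\le6\sqrt{\bar u_k(2v_k+4r_k)}+99\bar w_k+2(\zeta_k'+\chi_k).$$
By Lemma 5 and $\Phi(t)\ge t$, the left side is at least $r_k/2-5\zeta_k/4$. Thus
$$r_k\le17\sqrt{\bar u_kv_k}+24\sqrt{\bar u_kr_k}+198\bar w_k+4(\zeta_k+\zeta_k'+\chi_k).$$
Since $\bar u_k\le\bar w_k$, we have $24\sqrt{\bar u_kr_k}\le r_k/2+288\bar w_k$. Rearranging proves the lemma. ∎

### C.1 Proof of Theorem 1

By Lemma 2 we may work on $\mathcal E$. Summing Lemma 7 over $k$ and applying Cauchy–Schwarz gives
$$\sum_kr_k\le34\sqrt{6DL^2\textstyle\sum_kv_k}+5832\Gamma L^2+16+48|\mathcal Z|L\le84L\sqrt{D\textstyle\sum_kv_k}+6000\Gamma L^2.$$
Multiply by $H$ and use $H^2v_k=\mathbb V_k\le H^2/4$. ∎

## D Proof of the lower bound

Rewards are no longer rescaled. The learner may be randomized and may adapt within episodes, in which case its expected regret is $KV_1^*$ minus its expected total reward.

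Let $q$ be the largest power of two with $q\le n/32$. Call $b\in\{1,2,4,\dots\}$ *admissible* if
$$b\le\min\{W/2,\ q,\ \ell\lfloor H/4\rfloor\}.$$
The value $b=1$ is admissible, and the largest admissible value is at least $d/64$. Define the set of contexts
$$\Xi=\{1,\dots,q\}\times\{1,\dots,W-1\}\times\{0,\dots,W-1\}^{m-1},\qquad|\Xi|\ge nW^m/128.$$
Fix an admissible $b$ and $\varepsilon\in(0,1]$. For $\theta\in[-1,1]^b$, define a distribution on $\{0,\dots,2b-1\}$ by
$$p_\theta(2i+s)=\frac{1+\varepsilon(2s-1)\theta_i}{2b},\qquad0\le i<b,\quad s\in\{0,1\}.$$
Thus $p_\theta$ picks a uniform coin $i$ and reports its toss $s$. An instance is given by a vector $\theta^{\xi,a}\in[-1,1]^b$ for each context $\xi$ and each arm $a\in\{0,\dots,A-1\}$.

**Lemma 8.** Each instance defines an MDP in $\mathfrak M(n,W,m,A,\ell,H)$ in which an episode runs as follows.

1. A uniform context $\xi\in\Xi$ is drawn and remains visible in the state.
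2. The agent chooses bits $G_0,\dots,G_{b-1}$ and an arm $a$.
3. An outcome $2i+s$ is drawn from $p_{\theta^{\xi,a}}$.
4. The total reward is $H'\,\mathbb I\{G_i=s\}$, for a fixed $H'\ge H/2$.

The structure, the initial state and the reward function do not depend on the instance. Only the draw in item 3 does.

*Proof.* Set
$$t_0=\log_2q+3,\qquad t_1=t_0+\lceil b/\ell\rceil,\qquad t_2=t_1+\log_2q+\log_2b+2.$$
Assign to each $i\in\{0,\dots,b-1\}$ a different pair consisting of a time $t(i)\in\{t_0,\dots,t_1-1\}$ and an action component.

A *max tree* over a list of variables is a complete binary tree with those variables as leaves. Each internal vertex is a new variable whose next value is the maximum of the current values of its children.

All variables start at 0, except that $c_1=1$. They evolve as follows.

| Variables | Next value |
|---|---|
| Clock bits $c_1,\dots,c_{t_2}$ | $c_1\leftarrow0$ and $c_{t+1}\leftarrow c_t$ |
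| A routing bit | A fresh fair bit |
| A binary tree of bits with root $c_2$ and $q$ leaves | A left (right) child becomes 1 exactly when its parent is 1 and the routing bit is 0 (1) |
| $B_1,\dots,B_q$ | $B_j$ is uniform on $\{1,\dots,W-1\}$ if leaf $j$ is 1, and otherwise unchanged |
| $X_1,\dots,X_{m-1}$ | Uniform on $\{0,\dots,W-1\}$ if $c_1=1$, and otherwise unchanged |
| $G_0,\dots,G_{b-1}$ | $G_i$ is the parity of its action component if $c_{t(i)}=1$, and otherwise unchanged |
| $E_1,\dots,E_q$ | $E_j\leftarrow B_j\,c_{t_1-1}$ |
| $Y_1,\dots,Y_q$ | $Y_j\leftarrow0$ if $E_j=0$. Otherwise $Y_j\sim p_{\theta^{\xi,a}}$, with $\xi=(j,E_j,X_{1:m-1})$ and $a$ the first action component |
| A max tree over the $Y_j$, with root $Y$ | As defined above |
| $M_0,\dots,M_{b-1}$ | $M_i\leftarrow\mathbb I\{Y=2i+G_i\}$ |
| A max tree over the $M_i$, with root $M$ | As defined above |
| $F$ and $O$ | $F\leftarrow M\,c_{t_2}$ and $O\leftarrow\max\{O,F\}$ |

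The reward at each step is the current value of $O$.

*Size.* Each $Y_j$ has $m$ state parents, and every other variable has at most two. Every variable has at most one action parent and at most $W$ values. Since $b\le q$ and $\log_2q\le q-1$, we have $t_2\le4q+2$. The number of variables is
$$t_2+1+(2q-2)+3q+(m-1)+(q-1)+(3b-1)+2\le13q+m\le n.$$
We add constant variables to reach exactly $n$.

*Dynamics.* The bit $c_t$ equals 1 exactly at time $t$. A single 1 travels down the routing tree and reaches a uniform leaf $j$ at time $t_0-1$. From time $t_0$ on, $B_j$ is the only nonzero $B$-variable, and the context $\xi=(j,B_j,X_{1:m-1})$ is uniform and constant.

The guesses are final at time $t_1$. This is the only time at which an $E$-variable is nonzero, and that variable is $E_j$. The first action component at time $t_1$ is the arm. The outcome $2i+s$ appears in $Y_j$ at time $t_1+1$ and in $Y$ at time $t_1+1+\log_2q$. Hence $M=\mathbb I\{G_i=s\}$ at time $t_2$. The variable $O$ holds this value from time $t_2+2$ on and is zero before.

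So $H'=H-t_2-1$. Finally, $t_2+1\le3\log_2q+6+H/4\le3\log_2n+H/4\le H/2$. ∎

Let $\mu_0,\mu_1$ be distributions on $[-1,1]$ whose moments agree up to order $\kappa\ge0$. For $j\in\{0,1\}$, let $\mathbb Q_j^N$ be the law of $N$ independent draws from $p_\theta$, where $\theta\sim\mu_j^{\otimes b}$ is drawn once.

**Lemma 9.** If $N\varepsilon^2\le b/300$ and $b\le17^\kappa$, then $\mathrm{TV}(\mathbb Q_0^N,\mathbb Q_1^N)\le1/17$.

*Proof.* The sequence of coin indices has the same law under both measures. Given this sequence, the tosses of different coins are independent.

Consider a coin that is tossed $t$ times, and encode its tosses as $e\in\{-1,1\}^t$. Their density with respect to the uniform distribution is
$$\int\prod_{l=1}^t(1+\varepsilon e_lx)\,d\mu_j(x)=\sum_{I\subseteq\{1,\dots,t\}}\varepsilon^{|I|}\Big(\int x^{|I|}d\mu_j\Big)\prod_{l\in I}e_l.$$
The moments of $\mu_0$ and $\mu_1$ agree for $|I|\le\kappa$ and differ by at most 2 otherwise. By Cauchy–Schwarz and Parseval's identity, the total variation distance for this coin is at most $\big(\sum_{l>\kappa}\binom tl\varepsilon^{2l}\big)^{1/2}$.

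The count $t$ is binomial with parameters $N$ and $1/b$, so $\mathbb E\binom tl=\binom Nlb^{-l}\le(N/b)^l$. Summing over the coins and applying Jensen's inequality gives
$$\mathrm{TV}(\mathbb Q_0^N,\mathbb Q_1^N)\le b\Big(\sum_{l>\kappa}300^{-l}\Big)^{1/2}\le b\,17^{-\kappa-1}\le\frac1{17}.\qquad∎$$

**Lemma 10.** Let $b\le17^\kappa$ be admissible, and let $\gamma=\int|x|\,d\mu_1-\int|x|\,d\mu_0>0$. Suppose that either $b\gamma^2\ge8\ln(48A)$ or both $\mu_0$ and $\mu_1$ are point masses. Then for every learner there is an instance on which
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{\gamma H}{512\sqrt{450}}\min\big\{K,\sqrt{|\Xi|AbK}\big\}.$$

*Proof.* Set
$$k_0=\max\{1,\lfloor K/|\Xi|\rfloor\},\qquad N=\Big\lfloor\frac{3k_0}{2A}\Big\rfloor,\qquad\varepsilon^2=\min\Big\{1,\frac{Ab}{450k_0}\Big\}.$$
Then $N\varepsilon^2\le b/300$ and $N\le3k_0/4$.

Independently for each context, choose a uniform *planted* arm. Draw its vector from $\mu_1^{\otimes b}$, and draw the vectors of the other arms independently from $\mu_0^{\otimes b}$. It suffices to bound the regret on average over this prior.

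*Reduction to the choice of arms.* Let $\rho_{\xi,a}=\|\theta^{\xi,a}\|_1/b$. In context $\xi$, with arm $a$ and guesses $G$, the agent wins with probability
$$\frac12+\frac{\varepsilon}{2b}\sum_i(2G_i-1)\theta_i^{\xi,a}\le\frac12+\frac\varepsilon2\rho_{\xi,a}.$$
The best guesses attain equality. Let $\xi_k$ and $a_k$ be the context and arm in episode $k$. The contexts are independent of the instance, so Lemma 8 gives
$$\mathbb E\,\mathrm{Regret}(K)\ge\frac{H\varepsilon}4\,\mathbb E\sum_k\big(\max_a\rho_{\xi_k,a}-\rho_{\xi_k,a_k}\big).\tag{9}$$
Every term of the sum is nonnegative.

*One context.* The contexts do not depend on the actions, so we may condition on their whole sequence. Fix a context $\xi$ that occurs at least $k_0$ times. Generate the outcomes of every context-arm pair in advance. Let $\mathcal G_a$ be the event that arm $a$ is chosen at most $N$ times in the first $k_0$ occurrences of $\xi$. This event depends on the outcomes of $(\xi,a)$ only through the first $N$ of them.

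Consider the modified prior in which all arms of $\xi$ use $\mu_0$. Fewer than $2A/3$ arms can be chosen more than $N$ times, so the average over $a$ of the probability of $\mathcal G_a$ is at least $1/3$. By Lemma 9, planting arm $a$ changes the probability of $\mathcal G_a$ by at most $1/17$. Under the original prior, the planted arm is therefore chosen at most $N$ times with probability at least $1/3-1/17$.

Next, $\rho_{\xi,a}$ is an average of $b$ independent variables in $[0,1]$. Apply Hoeffding's inequality to each arm with a one-sided deviation of $\gamma/4$. The value of $\rho_{\xi,\cdot}$ at the planted arm then exceeds its value at every other arm by at least $\gamma/2$, except with probability $Ae^{-b\gamma^2/8}\le1/48$. For point masses this separation always holds.

Both events occur with probability at least $1/3-1/17-1/48\ge1/4$. When they do, context $\xi$ contributes at least $(k_0/4)(\gamma/2)$ to the sum in (9). Its expected contribution is thus at least $k_0\gamma/32$.

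*All contexts.* Let $\beta$ be the probability that a given context occurs at least $k_0$ times. If $K\ge|\Xi|$, then $k_0\ge K/(2|\Xi|)$, and $\beta\ge1/2$ because the median of a binomial variable is at least the integer part of its mean. If $K<|\Xi|$, then $k_0=1$ and $\beta\ge1-e^{-K/|\Xi|}\ge K/(2|\Xi|)$. In both cases $|\Xi|\beta k_0\ge K/4$.

Hence the right side of (9) is at least $HK\varepsilon\gamma/512$. The lemma follows because $\varepsilon^2\ge\min\{1,|\Xi|Ab/K\}/450$. ∎

### D.1 Proof of Theorem 2

We use the following result (Lepski et al., 1999; Cai and Low, 2011, Lemma 1). For every even $\kappa\ge2$, there are distributions $\mu_0,\mu_1$ on $[-1,1]$ whose moments agree up to order $\kappa$ and which satisfy
$$\int|x|\,d\mu_1-\int|x|\,d\mu_0=2\inf_{\deg P\le\kappa}\ \max_{|x|\le1}\big||x|-P(x)\big|.$$
By Bernstein (1914), the right side is at least a positive universal constant divided by $\kappa$.

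Let $b_*$ be the largest admissible value, so that $d/64\le b_*\le W$. Take $\kappa=2\lceil\ln(2b_*)\rceil$. Then $b_*\le17^\kappa$, and the two distributions have $\gamma\ge c_0/\ln(2W)$ for a universal $c_0>0$.

If $b_*\gamma^2\ge8\ln(48A)$, apply Lemma 10 with $b=b_*$. Since $|\Xi|Ab_*\ge Zd/8192$, the theorem follows.

Otherwise $\sqrt{b_*}\le\sqrt{8\ln(48A)}\,\ln(2W)/c_0$. In this case apply Lemma 10 with $b=1$, $\kappa=0$ and point masses at 0 and 1. Up to a universal constant, the regret is at least
$$H\min\big\{K,\sqrt{|\Xi|AK}\big\}\ge\frac H{\sqrt{b_*}}\min\big\{K,\sqrt{|\Xi|Ab_*K}\big\},$$
and the theorem follows again. ∎

### D.2 Proof of Corollary 3

An MDP in the class has at most $Z$ rows, and $\Gamma\le ZW$. By (1) and $\ell\le n$, we have $\ln C\le\min\{n,\ell H\}\ln(WA)$, so $D\le2Zd\ln(WA)$. Theorem 1 with $\delta=1/(2K)$ gives expected regret
$$\widetilde O\big(H\sqrt{ZdK}+HZW\big).$$
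For $K\ge ZW^2/d$ the first term dominates and $\sqrt{ZdK}\le K$, so this matches Theorem 2. If $d=W$, the threshold is $ZW$. Below it, Theorem 2 matches the trivial upper bound $HK$. ∎
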